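\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ctr}{\operatorname{ctr}}
\newcommand{\rctr}{\operatorname{rctr}}
\newcommand{\GL}{\operatorname{GL}}

\title{Short Proofs for Nearly-Graphic Binary Affine Optimization and Max-Lin$_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract}: We give a short proof of the theorem of Fang, Shao and Wu that real-weighted Max-Lin$_2$ on graphs is fixed-parameter tractable (FPT) in the \emph{contraction distance}. One change of variables turns an instance into at most $2^k$ instances on the contracted planar graph, so no cycle basis has to be lifted to the original graph. One clique per face then turns each of these into a perfect matching problem. The same matching construction gives their FPT theorem for binary affine optimization with a \emph{nearly-graphic certificate}. The change of variables also yields a stronger statement: Max-Lin$_2$ is FPT in the \emph{contraction rank}, with no certificate supplied.\par}

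\section{Introduction}\label{sec:intro}

Syndrome decoding, MaxCut and signed frustration all ask for a cheapest point of an affine subspace over $\Ftwo$. (Our conventions are listed at the end of this section.)

\begin{problem}[binary affine optimization, or BAO]
For $A\in\Ftwo^{r\times m}$, $b\in\Ftwo^r$ and $\Delta\in\R^m$, find a solution $x\in\Ftwo^m$ of $Ax=b$ minimizing the real number $\Delta^\T x$, or report that there is no solution.
\end{problem}

BAO is NP-hard \cite{BMT}. Fang, Shao and Wu \cite{FSW}, extending their work on MaxCut \cite{FSW0}, proved two FPT theorems about it: one for matrices that come with a certificate, and one for graphs, where nothing but the instance is given. The second is the end point of their development and is our main target. We prove both in full.

The polynomial case is the \emph{weight-two condition}, which says that no column of $A$ has more than two nonzero entries. It is equivalent to the classical minimum-weight $T$-join problem \cite{EJ}.

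\begin{theorem}[{\cite[Theorem 1.2]{FSW}}]\label{thm:two}
Under the weight-two condition, BAO is solvable in polynomial time.
\end{theorem}

The first FPT theorem permits row operations and some exceptional columns.

\begin{definition}
A nearly-graphic certificate for $A\in\Ftwo^{r\times m}$ consists of $U\in\GL(r,2)$ and $J\subseteq[m]$ such that the columns of $UA$ outside $J$ satisfy the weight-two condition.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.6]{FSW}}]\label{thm:bao}
Let $N=\max\{r,m\}$. Whether a given pair $(U,J)$ is a nearly-graphic certificate can be tested in time $N^{O(1)}$. If it is, BAO is solvable in time $2^{\rho}N^{O(1)}$, where $\rho=\rank(A_J)$, and in particular in time $2^{|J|}N^{O(1)}$.
\end{theorem}

We turn to graphs. For $G=(V,E)$, define $\delta_G\colon\Ftwo^V\to\Ftwo^E$ by $(\delta_Gx)_e=x_u+x_v$, where $u,v$ are the ends of $e$.

\begin{problem}[Max-Lin$_2$ on graphs]
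For a graph $G=(V,E)$, weights $w\in\R^E$ and $c\in\Ftwo^E$, find $x\in\Ftwo^V$ whose violation vector $z=\delta_Gx+c$ minimizes $w^\T z$.
\end{problem}

The \emph{contraction distance} $\ctr(G)$ is the least size of a set $P\subseteq E$ with $G/P$ planar.

\begin{theorem}[main theorem, {\cite[Theorem 1.8]{FSW}}]\label{thm:main}
There is a nondecreasing computable function $F$ such that, from the instance $(G,w,c)$ alone, the optimum of Max-Lin$_2$ and an optimal assignment can be found in time $F(\ctr(G))\max\{|V|,|E|\}^{O(1)}$.
\end{theorem}

The proof in \cite{FSW} carries the planar structure of $G/P$ up to $G$. It rewrites the instance using a generating set of the cycle space of $G$, replaces $P$ by a forest, proves that contracting a forest is an isomorphism of cycle spaces, lifts a basis of face boundaries, and applies Theorem~\ref{thm:bao}. The resulting subproblems reach perfect matching by way of $T$-joins, Eulerian subgraphs, degree reduction and four vertex gadgets.

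We carry the instance down to $G/P$ instead. This takes one identity, equation \eqref{eq:switch}, and needs neither the cycle space of $G$ nor Theorem~\ref{thm:bao}. We then reach perfect matching in one step. Apart from planar embedding \cite{HT}, the proof calls the following two published algorithms. The proof in \cite{FSW} also treats both tasks as black boxes, and we do not claim to simplify them.

\begin{theorem}[\cite{Edmonds}; see {\cite[Chapter 26]{Schrijver}}]\label{thm:matching}
In a graph with real edge weights, one can find a minimum-weight perfect matching, or determine that no perfect matching exists, in polynomial time.
\end{theorem}

\begin{theorem}[\cite{GHP,AKKV}]\label{thm:recognition}
For some computable $f$, one can decide in time $f(k)n^{O(1)}$ whether a given simple graph $G$ on $n$ vertices has $\ctr(G)\le k$.
\end{theorem}

The techniques we combine are known. The change of variables is \emph{switching} of signed graphs \cite{Zaslavsky}; for one pair of vertices it is a standard MaxCut reduction, recorded for instance in \cite[Appendix A]{HBR}. The closest precedent for our use of it is the algorithm of Chimani et al.\ \cite{Chimani}, following \cite{DKM}, which removes a crossing by guessing whether two vertices are on the same side of the cut and making an identification. The planar case goes back to Orlova and Dorfman \cite{OD} and Hadlock \cite{Hadlock}. Cliques that enforce parity are known as Kasteleyn cities \cite{TM,SK,LP}, and gadget reductions for $T$-joins appear in \cite{BKVZ}. The recursion used for Theorem~\ref{thm:bao} is trellis decoding \cite{Wolf}, as is \cite[Lemma 3.1]{FSW}; for that theorem our saving lies mainly in the weight-two step.

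Switching also handles a smaller parameter. With $\kappa$ counting connected components, the \emph{contraction rank} of \cite{FSW} is
\[
\rctr(G)=\min\{\rho_G(P):G/P\text{ is planar}\},\qquad
\rho_G(P)=|P|-\kappa(G-P)+\kappa(G).
\]
Graphs of contraction rank one can have arbitrarily large contraction distance \cite[Appendix D]{FSW}, and the algorithm in \cite{FSW} for this parameter needs $P$ as input. We remove that requirement.

\begin{theorem}\label{thm:rank}
Theorem~\ref{thm:main} remains true with $F(3\rctr(G))$ in place of $F(\ctr(G))$.
\end{theorem}

\paragraph{Paper organization}
Sections~\ref{sec:two}, \ref{sec:bao}, \ref{sec:main} and \ref{sec:rank} prove Theorems~\ref{thm:two}, \ref{thm:bao}, \ref{thm:main} and \ref{thm:rank}, in that order. The main theorem needs only Sections~\ref{sec:two} and~\ref{sec:main}. Appendix~\ref{app} recovers the finer running times of \cite{FSW} for a supplied set $P$.

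\paragraph{Basic assumptions}
\begin{itemize}
\item Graphs are finite and undirected, with loops and parallel edges permitted. To form $G/P$, merge each component of $(V,P)$ into one vertex and discard the edges of $P$.
\item Binary vectors are added over $\Ftwo$. A bit is read as a real number only when it is multiplied by a weight. Arithmetic operations and comparisons on weights have unit cost, and $\min\varnothing=+\infty$.
\item We write $[m]=\{1,\dots,m\}$. Column $j$ of $A$ is $A_j$, and the columns indexed by $J$ form $A_J$.
\end{itemize}

\section{Matching algorithm under weight-two condition}\label{sec:two}

A clique has a perfect matching exactly when its order is even, so it can enforce one equation.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Append the sum of all equations to the system. The solutions are unchanged, and each column now has zero or two ones. A variable $x_j$ with a zero column is unconstrained; set it to $1$ if $\Delta_j<0$ and to $0$ otherwise, and remove it.

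Create one vertex for each entry $1$ of $A$. Let $K_i$ consist of the vertices from row $i$, with one extra vertex if that is needed to make $|K_i|\equiv b_i\pmod 2$. Make each $K_i$ a clique with edges of weight zero. Join the two vertices from column $j$ by an edge $e_j$ of weight $\Delta_j$.

The edges $e_j$ are pairwise disjoint. For a binary vector $x$, the number of vertices of $K_i$ left uncovered by $\{e_j:x_j=1\}$ has parity $b_i+(Ax)_i$. Hence this set can be completed to a perfect matching by clique edges if and only if $Ax=b$, and any such completion has weight $\Delta^\T x$. Every perfect matching arises in this way. The graph has at most $2m+r+1$ vertices, so Theorem~\ref{thm:matching} finishes the proof.
\end{proof}

\section{FPT algorithm with a given certificate}\label{sec:bao}

\begin{proof}[Proof of Theorem~\ref{thm:bao}]
To test the certificate, compute $\rank(U)$ and inspect $UA$. Now replace $(A,b)$ by $(UA,Ub)$, which changes neither the solutions nor $\rho$, and order the columns so that $J=[k]$. For $0\le i\le k$ and $g\in\Ftwo^r$, put
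\[
S(i,g)=\min\Bigl\{\sum_{j>i}\Delta_jx_j:\ \sum_{j>i}A_jx_j=g\Bigr\}.
\]
We want $S(0,b)$. Theorem~\ref{thm:two} computes any $S(k,g)$, and the two choices for $x_i$ give
\[
S(i-1,g)=\min\{S(i,g),\ \Delta_i+S(i,g+A_i)\}\qquad(1\le i\le k).
\]
Evaluate $S(0,b)$ recursively, storing each value, with a minimizer if it is finite. Every $g$ that occurs lies in $b+\im A_J$, a set of size $2^\rho$. So at most $(k+1)2^\rho$ values are computed, each at polynomial cost.
\end{proof}

\section{\texorpdfstring{Max-Lin$_2$}{Max-Lin2} on graphs and switching}\label{sec:main}

We begin with the classical planar case.

\begin{lemma}[planar instances]\label{lem:planar}
Max-Lin$_2$ on a planar graph $H$ is solvable in polynomial time.
\end{lemma}

\begin{proof}
Embed $H$ in the plane. Let $B$ be the binary matrix with a row for each face and a column for each edge, whose entry is $1$ when the face lies on exactly one side of the edge. Then $B$ satisfies the weight-two condition. We claim that
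\begin{equation}\label{eq:dual}
\ker B=\im\delta_H.
\end{equation}
The boundary of a face consists of closed walks, along which $\delta_Hy$ sums to zero, so $B\delta_H=0$. Conversely, let $Bs=0$. The rows of the faces inside a cycle add up to the indicator vector of that cycle, so $s$ sums to zero on every cycle. Propagating values from one root in each component, choose $y$ with $\delta_Hy=s$ on a spanning forest. Each remaining edge closes a cycle with the forest, so equality holds on that edge too.

By \eqref{eq:dual}, the violation vectors are exactly the solutions of $Bz=Bc$. Find a cheapest one by Theorem~\ref{thm:two}, and recover $y$ from $s=z+c$ as above.
\end{proof}

\begin{lemma}[switching]\label{lem:switch}
Given $P\subseteq E$ with $G/P$ planar, an instance $(G,w,c)$ can be solved by solving at most $2^{|P|}$ instances on one planar graph with edge set $E$.
\end{lemma}

\begin{proof}
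Let $H$ be $G/P$ with the edges of $P$ put back as loops. It is planar and has edge set $E$. Let $\varphi\colon V\to V(H)$ be the quotient map. Choose a root in each component of $(V,P)$, and let $X$ be the set of vectors in $\Ftwo^V$ that vanish at the roots. At most $|P|$ vertices are not roots, so $|X|\le2^{|P|}$.

Every $x\in\Ftwo^V$ can be written uniquely as $x=y\circ\varphi+a$ with $y\in\Ftwo^{V(H)}$ and $a\in X$: the vector $y$ lists the values of $x$ at the roots. Since $\delta_G(y\circ\varphi)=\delta_Hy$,
\begin{equation}\label{eq:switch}
\delta_Gx+c=\delta_Hy+(c+\delta_Ga).
\end{equation}
Thus the cost of $x$ in $(G,w,c)$ equals the cost of $y$ in $(H,w,c+\delta_Ga)$. Solve the latter instance for each $a\in X$, and return $y\circ\varphi+a$ for the cheapest pair $(a,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Loops and parallel copies do not affect $\ctr$, so Theorem~\ref{thm:recognition} applies to all our graphs. We may take $f$ nondecreasing. Find $k=\ctr(G)$ by testing $0,1,2,\dots$ in turn. If $k>0$, some edge $e$ has $\ctr(G/e)\le k-1$; find one by testing all edges, contract it, and repeat. After at most $(k+1)(|E|+1)$ tests in total we have a set $P$ of $k$ edges with $G/P$ planar. Lemmas~\ref{lem:switch} and~\ref{lem:planar} now give the theorem with $F(k)=(k+1)f(k)+2^k$.
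\end{proof}

\section{From contraction distance to contraction rank}\label{sec:rank}

The \emph{cut} of a vertex set $S$ is the set of edges with exactly one end in $S$. Call a cut \emph{small} if it has one or two edges. We remove small cuts by the usual series reduction, and show that without them the two parameters differ by at most a factor of three.

\begin{lemma}[removing a small cut]\label{lem:series}
Given a small cut $D$ and $e\in D$, an instance on $G$ reduces in polynomial time to one instance on $G/e$. Moreover, $\rctr(G/e)\le\rctr(G)$.
\end{lemma}

\begin{proof}
Let $D$ be the cut of $S$. Every assignment is uniquely $y+t\one_S$, where $t\in\Ftwo$ and $y$ agrees on the ends of $e$; such a $y$ is an assignment of $G/e$. The bit $t$ affects only the edges of $D$, so we optimize over it first. If $D=\{e\}$, the best $t$ contributes the constant $\min\{0,w_e\}$. If $D=\{e,e'\}$ and $\zeta$ is the violation bit of $e'$ under $y$, the best $t$ contributes
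\[
h(\zeta)=\min_{t\in\Ftwo}\bigl\{w_e\cdot(c_e+t)+w_{e'}\cdot(\zeta+t)\bigr\}
=h(0)+\bigl(h(1)-h(0)\bigr)\zeta.
\]
It therefore suffices to give $e'$ the weight $h(1)-h(0)$ in $G/e$. In both cases an optimal $y$ and the best $t$ for it give an optimal assignment of $G$.

For the last assertion, let $P$ attain $\rctr(G)$ and put $Q=P\setminus\{e\}$. Then $(G/e)/Q=G/(P\cup\{e\})$ is planar. Contraction preserves the number of components, and deleting an edge raises it by at most one. Hence $\rho_{G/e}(Q)=\rho_G(Q)\le\rho_G(P)$.
\end{proof}

\begin{lemma}\label{lem:three}
If $G$ has no small cut, then $\ctr(G)\le3\rctr(G)$.
\end{lemma}

\begin{proof}
Let $P$ attain $\rctr(G)$, and put $q=\kappa(G-P)-\kappa(G)$. A component of $G-P$ whose cut in $G$ is empty is a component of $G$. So at least $q$ components have a nonempty cut, which consists of at least three edges of $P$. An edge lies in at most two of these cuts. Thus $3q\le2|P|$, and $\rho_G(P)=|P|-q\ge|P|/3$.
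\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
A small cut, if there is one, can be found by deleting each set of at most two edges and inspecting the components. Apply Lemma~\ref{lem:series} until none remains, which takes at most $|E|$ rounds. The resulting graph $G'$ has $\ctr(G')\le3\rctr(G')\le3\rctr(G)$ by Lemmas~\ref{lem:three} and~\ref{lem:series}. Solve its instance by Theorem~\ref{thm:main} and undo the reductions.
\end{proof}

\section{Conclusion and outlook}

The FPT theorems of \cite{FSW} follow from a parity clique, a two-term recursion and the identity \eqref{eq:switch}. The characterization of $\ctr$ and $\rctr$ by cycle bases in \cite{FSW} is a separate structural result, which we neither use nor reprove.

Two questions remain. Theorem~\ref{thm:recognition} rests on grid minors and Courcelle's theorem, yet Lemma~\ref{lem:switch} would accept any planarizing set whose size is bounded by a function of $\ctr(G)$. Is there an elementary way to find one? Also, the problem raised in \cite{FSW} of finding good certificates for arbitrary binary matrices is not addressed here.

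\appendix
\section{Running times for a supplied contraction set}\label{app}

The first bound below is that of \cite[Corollary 5.9]{FSW}. The second implies \cite[Theorem 5.10]{FSW}. It uses one more published result: a maximum cut of a simple planar graph with $n$ vertices and arbitrary real weights can be found in time $O(n^{3/2}\log n)$ \cite{LP}.

\begin{proposition}
Let $n=|V|\ge2$ and $m=|E|$. Given $P$ with $G/P$ planar, Max-Lin$_2$ on $G$ is solvable in time $2^{\rho_G(P)}(n+m)^{O(1)}$, and also in time $O(2^{|P|}(m+n^{3/2}\log n))$.
\end{proposition}

\begin{proof}
Take $H$ and $X$ from Lemma~\ref{lem:switch}, and the matrix $B$ of $H$ from Lemma~\ref{lem:planar}. Then $\im\delta_G=\im\delta_H+\delta_GX$. Fix a spanning forest $T$ of $(V,P)$. For $s\in\Ftwo^E$, let $Ls$ be the unique $a\in X$ with $\delta_Ga=s$ on $T$, and set $A=B(I+\delta_GL)$. The linear map $L$ reads only coordinates in $P$, so $A$ and $B$ agree outside the columns $P$. Thus $(I,P)$ is a nearly-graphic certificate for $A$.

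If $As=0$, then $s+\delta_GLs\in\im\delta_H$ by \eqref{eq:dual}, so $s\in\im\delta_G$. Conversely, let $s=\delta_Hy+\delta_Ga$ with $a\in X$. Since $\delta_Hy$ vanishes on $P$, we have $Ls=a$ and $As=B\delta_Hy=0$. Therefore $\ker A=\im\delta_G$. The vectors of this kernel supported in $P$ are the $\delta_Gx$ with $x$ constant on each component of $G-P$. They form a space of dimension $\kappa(G-P)-\kappa(G)$, whence $\rank(A_P)=\rho_G(P)$. Apply Theorem~\ref{thm:bao} to $Az=Ac$ with weights $w$, and solve $\delta_Gx=z+c$. This gives the first bound.

For the second, note that in an instance $(H,w,c')$ the edge $e$ costs
\[
w_ec'_e+(-1)^{c'_e}w_e\cdot(\delta_Hy)_e.
\]
Up to a constant, we are therefore maximizing a cut with weights $-(-1)^{c'_e}w_e$. Discard loops, merge parallel edges by adding their weights, and apply \cite{LP} to each of the instances from Lemma~\ref{lem:switch}. Preparing one instance takes time $O(n+m)$.
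\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKKV} J. Abello, P. Klav\'ik, J. Kratochv\'il and T. Vysko\v{c}il. MSOL restricted contractibility to planar graphs. \emph{Theoret. Comput. Sci.} 676 (2017), 1--14. Theorem 1.1 in arXiv:1204.6070.

\bibitem{BMT} E. Berlekamp, R. McEliece and H. van Tilborg. On the inherent intractability of certain coding problems. \emph{IEEE Trans. Inform. Theory} 24 (1978), 384--386.

\bibitem{BKVZ} P. Berman, A. B. Kahng, D. Vidhani and A. Zelikovsky. The $T$-join problem in sparse graphs: applications to phase assignment problem in VLSI mask layout. In \emph{Proc. WADS 1999}.

\bibitem{Chimani} M. Chimani, C. Dahn, M. Juhnke-Kubitzke, N. M. Kriege, P. Mutzel and A. Nover. Maximum cut parameterized by crossing number. \emph{J. Graph Algorithms Appl.} 24 (2020), 155--170.

\bibitem{DKM} C. Dahn, N. M. Kriege and P. Mutzel. A fixed-parameter algorithm for the Max-Cut problem on embedded 1-planar graphs. In \emph{Proc. IWOCA 2018}, 141--152.

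\bibitem{Edmonds} J. Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards} 69B (1965), 125--130.

\bibitem{EJ} J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. \emph{Math. Programming} 5 (1973), 88--124.

\bibitem{FSW0} Q. Fang, S. Shao and Y. Wu. Eulerian-spanning set and coboundary operator: an investigation of maxcut beyond planar graphs. arXiv:2606.00725, 2026.

\bibitem{FSW} Q. Fang, S. Shao and Y. Wu. Binary affine optimization with nearly-graphic constraint matrices. arXiv:2611.22944, 2026.

\bibitem{GHP} P. A. Golovach, P. van 't Hof and D. Paulusma. Obtaining planarity by contracting few edges. \emph{Theoret. Comput. Sci.} 476 (2013), 38--46. Theorem 3 in arXiv:1204.5113.

\bibitem{HBR} S. Hadfield, L. T. Braydwood and E. Rieffel. Iterative quantum optimization: from greedy reductions to branch-and-bound. arXiv:2611.00678, 2026.

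\bibitem{Hadlock} F. Hadlock. Finding a maximum cut of a planar graph in polynomial time. \emph{SIAM J. Comput.} 4 (1975), 221--225.

\bibitem{HT} J. Hopcroft and R. Tarjan. Efficient planarity testing. \emph{J. ACM} 21 (1974), 549--568.

\bibitem{LP} F. Liers and G. Pardella. Partitioning planar graphs: a fast combinatorial approach for max-cut. \emph{Comput. Optim. Appl.} 51 (2012), 323--344.

\bibitem{OD} G. I. Orlova and Ya. G. Dorfman. Finding the maximum cut in a graph. \emph{Engineering Cybernetics} 10 (1972), 502--506.

\bibitem{SK} N. N. Schraudolph and D. Kamenetsky. Efficient exact inference in planar Ising models. arXiv:0810.4401, 2008.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{TM} C. K. Thomas and A. A. Middleton. Matching Kasteleyn cities for spin glass ground states. arXiv:0706.2866, 2007.

\bibitem{Wolf} J. K. Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. \emph{IEEE Trans. Inform. Theory} 24 (1978), 76--80.

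\bibitem{Zaslavsky} T. Zaslavsky. Signed graphs. \emph{Discrete Appl. Math.} 4 (1982), 47--74.

\end{thebibliography}
\end{document}
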